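\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Th}{\mathcal T_h}
\newcommand{\PP}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\hW}{\widehat W_h}
\newcommand{\tW}{\widetilde W_h}
\newcommand{\hS}{\widehat{\mathcal S}}
\newcommand{\tS}{\widetilde{\mathcal S}}
\newcommand{\ED}{\mathcal E_D}
\newcommand{\PD}{\mathcal P_D}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\ee}{\mathrm e}
\newcommand{\oB}{\omega_{BDDC}}
\newcommand{\oF}{\omega_{FETI\text{-}DP}}

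\begin{document}

\title[BDDC and FETI-DP for serendipity VEM]{BDDC and FETI-DP for serendipity
virtual elements: lower bounds in the polynomial order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the dependence on the order $k$ of the BDDC and FETI-DP preconditioners
for serendipity virtual elements with the minimal number of interior degrees of
freedom, on a fixed mesh of strictly convex polygons. With the usual coefficient
scaling and any stabilization, both condition numbers are at least
$\ee^{2\delta k-o(k)}$, where $\delta$ is an explicit measure of the mismatch
between the element shapes across the interface. Moving one node of a Cartesian
mesh can make $\delta$ positive. The rate is exact apart from a bounded number of
eigenvalues, and we find the limit distribution of the exponentially large ones.
Deluxe scaling reduces all but a bounded number of eigenvalues to polynomial size.
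However, on regular hexagons with one element per subdomain, BDDC with any edgewise
scaling and $N_c$ additional constraints per edge has condition number at least
$c\,k^2/(N_c+1)^2$.
\end{abstract}

\maketitle

\section{Introduction}

Polygonal meshes are attractive because they leave the shape of the elements almost
free. The virtual element method (VEM) \cite{basic} provides conforming spaces of
any order $k$ on such meshes, at the price of many interior degrees of freedom. Its
serendipity version \cite{ser} removes as many of them as possible: on a strictly
convex polygon with $n$ edges, only the moments up to order $k-n$ need to be kept.
The direct serendipity finite elements of \cite{AW} have the same dimension.

Among the preconditioners for the resulting linear systems, Balancing Domain
Decomposition by Constraints (BDDC) \cite{Doh} and Dual-Primal Finite Element
Tearing and Interconnecting (FETI-DP) \cite{Far} are natural candidates.
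Polylogarithmic bounds in $k$ for substructuring methods are classical for
triangular and tensor product elements \cite{BCMP,KPR}. Bertoluzza, Pennacchio and
Prada \cite{BPP} obtained the condition number bound
\begin{equation}\label{eq:BPP}
C\,(1+\log(Hk^2/h))^2
\end{equation}
for the original VEM with a uniformly stable bilinear form, $H$ and $h$ being the
sizes of the subdomains and of the elements. Later work treated general planar meshes
\cite{PBPL} and three dimensions \cite{BPP3}. At the end of Section 4 of \cite{BPP}
it is observed that the analysis also applies to the serendipity VEM, which has the
same traces, although the constants may then depend on $k$. That dependence is left
open. The closest results we know concern overlapping Schwarz methods, for
serendipity finite elements on rectangles \cite{MK} and for high order finite and
virtual elements \cite{BKLW}, and they show at most a mild dependence on $k$. Lower
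bounds for low order finite elements are surveyed in \cite{Bre}.

Here we show that, for serendipity spaces of minimal dimension on strictly convex
polygons, this dependence can be exponential, whatever the stabilization. Fix the
mesh and the decomposition. For an interface edge $e$ shared by the elements
$K_e^+$ and $K_e^-$, let $u_e^\pm$ be the restrictions of their Siciak extremal
functions to the complex line through $e$, and set
\begin{equation}\label{eq:delta}
\delta=\max_e\ \sup\,|u_e^+-u_e^-| .
\end{equation}
The functions $u_e^\pm$ are explicit, and $\delta>0$ as soon as, for one edge $e$,
the longest chords of $K_e^+$ and $K_e^-$ parallel to $e$ have different lengths.
Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the preconditioned
operators of \cite{BPP}. We prove that there is an integer $j_0$, independent of $k$
and of the stabilization, such that
\[
\lim_{k\to\infty}\lambda_j^{1/k}=\ee^{2\delta}\qquad\text{for every fixed } j>j_0,
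\]
and that both condition numbers are at least $\ee^{2\delta k-o(k)}$. We also
determine, up to $o(k)$ and for almost every $t>0$, the number of eigenvalues above
$\ee^{2tk}$. It is of order $k$ for $t<\delta$, so that $o(k)$ additional primal
constraints do not help (Theorem \ref{thm:main} and Corollary \ref{cor:main}).

We then ask whether a different scaling restores \eqref{eq:BPP}. Deluxe scaling
\cite{DW} does bring all but $j_0$ eigenvalues down to a power of $k$ (Proposition
\ref{prop:deluxe}). But on regular hexagons, with constant coefficient and $H=h$, the
BDDC condition number is at least $c\,k^2/(N_c+1)^2$ for every edgewise scaling and
every choice of $N_c$ additional constraints per edge (Theorem \ref{thm:hex}). This
happens although $\delta=0$.

The proofs do not use any estimate on the virtual functions, since polynomials have
bounded codimension in the local spaces. They borrow three tools from complex
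analysis: the description of the extremal function of a convex polygon
\cite{Baran,BLM,Mau}, Ohsawa's extension theorem \cite{Ohs}, and the comparison of
weighted polynomial norms through determinants \cite{BB,CM}.

Sections \ref{sec:vem} and \ref{sec:dd} describe the discretization and the
preconditioners. Section \ref{sec:analysis} analyzes the coefficient scaling and
Section \ref{sec:scaling} the other scalings. Section \ref{sec:examples} works out
the spectrum in an example.

\section{The serendipity virtual element method}\label{sec:vem}

We consider the problem $-\nabla\cdot(\rho\nabla U)=f$ in a polygon
$\Omega\subset\R^2$, with $U=0$ on $\partial\Omega$, on a tessellation $\Th$ which is
kept fixed while $k$ grows.

\begin{assumption}\label{ass:mesh}
The tessellation is edge-to-edge, and each $K\in\Th$ is a strictly convex polygon,
that is, all its angles are smaller than $\pi$. On $K$, the coefficient $\rho$ is a
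positive constant $\rho_K$.
\end{assumption}

Let $n_K$ be the number of edges of $K$. We write $\PP_k$ for the polynomials of
total degree at most $k$, in one or two variables, and $\mathbb B_k(\partial K)$ for
the continuous functions on $\partial K$ which are in $\PP_k$ on each edge. We set
$n_*=2\max_K n_K$ and always take $k>n_*$.

\begin{assumption}\label{ass:space}
The local spaces $V^{K,k}$ and bilinear forms $a_h^K$ satisfy:
\begin{enumerate}[(i)]
\item $\PP_k\subset V^{K,k}\subset H^1(K)$ and
$V^{K,k}|_{\partial K}=\mathbb B_k(\partial K)$;
\item $\dim V^{K,k}=kn_K+\dim\PP_{k-n_K}(K)$;
\item $a_h^K$ is symmetric and positive semidefinite, its kernel consists of the
constants, and $a_h^K(p,p)=\rho_K|p|_{1,K}^2$ for all $p\in\PP_k$.
\end{enumerate}
\end{assumption}

Subject to this, the spaces and the forms may vary arbitrarily with $K$ and $k$.
From (ii) we get
\begin{equation}\label{eq:codim}
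\dim V^{K,k}-\dim\PP_k(K)=\nu_K:=n_K(n_K-3)/2 .
\end{equation}
The global space is
$V_h=\{v\in H_0^1(\Omega):\ v|_K\in V^{K,k}\ \forall K\in\Th\}$.

\begin{remark}
Conditions (i) and (ii) hold for the spaces of \cite[Section 3]{ser} with moments up
to order $k-n_K$, for any choice of the serendipity projector. Condition (iii) holds
for the usual form
$a^K(\Pi^\nabla v,\Pi^\nabla v)+S^K(v-\Pi^\nabla v,v-\Pi^\nabla v)$, where
$\Pi^\nabla$ is the energy projection onto $\PP_k$ and $S^K$ is any symmetric form
that is positive definite on $\ker\Pi^\nabla$. It also holds for the exact form
$a^K$. The ``lazy'' variant of \cite{ser}, which keeps all moments up to order $k-3$,
is not covered when $n_K>3$.
\end{remark}

\section{Domain decomposition for the serendipity method}\label{sec:dd}

\begin{assumption}\label{ass:dd}
The domain is split into polygonal subdomains $\Omega^\ell$, each a union of
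elements. The splitting is geometrically conforming and has at least one cross point,
that is, a subdomain vertex interior to $\Omega$. On $\Omega^\ell$, the coefficient is
a constant $\rho_\ell$.
\end{assumption}

Assumptions \ref{ass:mesh}, \ref{ass:space} and \ref{ass:dd} are in force throughout.
Constants may depend on the tessellation, the decomposition, $\rho$ and the exponent
$\gamma$ below, but not on $k$, $V^{K,k}$ or $a_h^K$. We write $A\lesssim B$ for
$A\le CB$, and $A\simeq B$ for $A\lesssim B\lesssim A$. We also write
\[
A\preceq B\qquad\text{if }A\le k^{C}B\text{ for all }k\ge k_0 .
\]

The interface $\Gamma=\bigcup_\ell\partial\Omega^\ell\setminus\partial\Omega$ consists
of macroedges $E$, each shared by two subdomains, which we label $+$ and $-$. An edge
$e\subset E$ of the tessellation is shared by the corresponding elements $K_e^\pm$.
Let $W_h=\prod_\ell V_h|_{\partial\Omega^\ell}$. Let $\tW$ be the subspace of traces
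that agree at the cross points, and $\hW$ the subspace of those that agree on all of
$\Gamma$. For $w=(w^\ell)\in W_h$ we set
\begin{equation}\label{eq:s}
s(w)=\sum_\ell\min\Big\{\sum_{K\subset\Omega^\ell}a_h^K(v,v):\
v\in V_h|_{\Omega^\ell},\ v=w^\ell\text{ on }\partial\Omega^\ell\Big\}.
\end{equation}
The minimizers form the discrete lifting $\mathcal L_hw$, which is linear in $w$. The
quadratic form $s$ is positive definite on $\tW$. It induces operators
$\tS:\tW\to\tW'$ and $\hS:\hW\to\hW'$.

\subsection*{The BDDC preconditioner}
An \emph{edgewise scaling} assigns to each macroedge $E$ a linear map $D_E$ of the
space of discrete traces on $E$ vanishing at its endpoints into itself. It defines a
projection $\ED:\tW\to\hW$ by
\[
(\ED w)|_E=w^-+D_E(w^+-w^-).
\]
The choice made in \cite{BPP} is the \emph{coefficient scaling} $D_E=d_+\mathbf 1$,
where $d_\pm=\rho_\pm^\gamma/(\rho_+^\gamma+\rho_-^\gamma)$ and $\gamma\ge1/2$. The
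BDDC operator is $\ED\tS^{-1}\ED^T\hS$, and $\oB$ is its condition number.

\subsection*{The FETI-DP preconditioner}
Let $\cB:\tW\to\tW/\hW$ be the quotient map, which takes a function to its jump. Let
$\PD=\mathbf 1-\ED$, and define $\cB_D^T$ by $\cB_D^T\cB=\PD$. The FETI-DP operator is
$\cB_D\tS\cB_D^T\cB\tS^{-1}\cB^T$. We denote its eigenvalues by
$\lambda_1\ge\dots\ge\lambda_M$, with $M=\dim(\tW/\hW)$, so that
$\oF=\lambda_1/\lambda_M$. We put $\lambda_j=0$ for $j>M$.

\medskip

Imposing \emph{additional primal constraints} means replacing $\tW$ by a subspace
containing $\hW$, and restricting $\ED$ to it. The following standard facts (compare
\cite{MS}) hold with or without such constraints.

\begin{proposition}\label{prop:minmax}
We have $\lambda_M\ge1$. The eigenvalues of the BDDC operator are
$\lambda_1,\dots,\lambda_M$, together with $1$. Moreover,
\begin{equation}\label{eq:minmax}
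\lambda_j=\max_{\substack{Y\subset\tW\\ \dim Y=j}}\ \min_{0\ne w\in Y}
\frac{s(\PD w)}{s(w)},\qquad
\lambda_M=\min_{0\neq w\in\hW^\perp}\frac{s(\PD w)}{s(w)},\qquad
\oB=\max_{0\ne w\in\tW}\frac{s(\ED w)}{s(w)},
\end{equation}
where orthogonality refers to $s$.
\end{proposition}

\begin{proof}
With adjoints taken in $s$, the BDDC operator is $\ED\ED^*$, and the FETI-DP operator
has the same nonzero eigenvalues as $\PD^*\PD$. On $\tW=\hW\oplus\hW^\perp$ we can
write $\ED(v,z)=v+Xz$ and $\PD(v,z)=(-Xz,z)$. Hence $\ED\ED^*=\mathbf 1+XX^*$ and
$\PD^*\PD=0\oplus(\mathbf 1+X^*X)$. Since there is a cross point, $\dim\hW>M$, and
$XX^*$ is singular.
\end{proof}

\section{Analysis of the two preconditioners}\label{sec:analysis}

\subsection{The extremal function of an element}
The Siciak extremal function of $K$ is
\[
G_K(z)=\sup\Big\{\tfrac1d\log|p(z)|:\ d\ge1,\ p\in\PP_d,\
\|p\|_{L^\infty(K)}\le1\Big\},\qquad z\in\C^2,
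\]
where complex coefficients are allowed. By definition,
\begin{equation}\label{eq:BW}
|p(z)|\le\ee^{kG_K(z)}\|p\|_{L^\infty(K)}\qquad\forall p\in\PP_k .
\end{equation}
For the simplex $\{t\in\R^n: t_i\ge0,\ \sum t_i=1\}$, Baran's formula
\cite{Baran}, \cite[Section 5.4]{Kli} states that the extremal function equals
$\operatorname{arccosh}\sum|t_i|$ at every $t\in\C^n$ with $\sum t_i=1$.

Let $l_1,\dots,l_n$ be the signed distances to the edge lines of $K$, positive inside
$K$, and let
\[
\mathcal C_K=\Big\{c\in[0,\infty)^n:\ \sum_ic_il_i\equiv1\Big\},\qquad
F_K(z)=\max_{c\in\mathcal C_K}\sum_ic_i|l_i(z)| .
\]
The set $\mathcal C_K$ is a compact polytope. It contains a vector with positive
entries, proportional to the edge lengths. Thus $F_K\ge1$ is Lipschitz, and
$F_K(z)\simeq1+|z|$. When dealing with an edge $e$ we use Cartesian coordinates
$(x,y)$ with $e\subset\{y=0\}$.

Part (i) of the next lemma is a form of a theorem of Ma`u \cite{Mau}. We include a
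short proof by inscribed ellipses, a method due to \cite{BLM}.

\begin{lemma}\label{lem:G}
\begin{enumerate}[(i)]
\item We have $\cosh G_K=F_K$. In particular, $G_K$ is plurisubharmonic and H\"older
continuous with exponent $1/2$, it vanishes on $K$, $G_K(\bar z)=G_K(z)$, and
$G_K(z)-\log(1+|z|)$ is bounded.
\item The function $G_K(1/\zeta,0)+\log|\zeta|$ extends to a locally $1/2$-H\"older
function on $\C$. Its value at $0$ is $\log(4/L)$, where $L$ is the length of the
longest chord of $K$ parallel to $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $c\in\mathcal C_K$, the affine map $z\mapsto(c_il_i(z))_i$ sends $K$ into the
simplex. Baran's formula then gives $\cosh G_K\ge F_K$.

For the converse, we use linear programming duality. For $0\ne b\in[0,\infty)^n$ it
gives
\begin{equation}\label{eq:LP}
\max_{c\in\mathcal C_K}\sum_ic_ib_i=
\min\{t>0:\ \exists a\in\R^2\text{ with }b_i\le t\,l_i(a)\ \forall i\}.
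\end{equation}
Let $t=\cosh v>F_K(z)$ with $v>0$, and choose $a$ such that $|l_i(z)|\le t\,l_i(a)$
for all $i$. Set $a'=(t^2a-\operatorname{Re}z)/(t^2-1)$ and
\[
Z(\theta)=a'+\frac{\operatorname{Re}z-a'}{\cosh v}\cos\theta
+\frac{\operatorname{Im}z}{\sinh v}\sin\theta .
\]
Then $l_i(Z(\theta))=A_0+A_1\cos\theta+A_2\sin\theta$, and a direct computation yields
\[
A_0=\frac{t^2l_i(a)-\operatorname{Re}l_i(z)}{t^2-1}\ge0,\qquad
A_0^2-A_1^2-A_2^2=\frac{t^2l_i(a)^2-|l_i(z)|^2}{t^2-1}\ge0 .
\]
So $Z(\theta)\in\overline K$ for real $\theta$. If $p\in\PP_d$, then $p\circ Z$ is a
trigonometric polynomial of degree at most $d$. As $Z(\mathrm iv)=z$, the maximum
principle gives $|p(z)|\le\ee^{dv}\|p\|_{L^\infty(K)}$. This proves the formula. A
continuous supremum of plurisubharmonic functions is plurisubharmonic, and the other
properties in (i) follow from those of $F_K$.

The function in (ii) is $\log(\tilde F+(\tilde F^2-|\zeta|^2)^{1/2})$, where
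$\tilde F(\zeta)=\max_{c}\sum_ic_i|\partial_xl_i+\zeta l_i(0)|$ is positive and
Lipschitz. The inequalities $|\partial_xl_i|\le t\,l_i(a)$ say that
$a\pm(1/t,0)\in\overline K$. Hence $\tilde F(0)=2/L$ by \eqref{eq:LP}.
\end{proof}

For $e\subset\Gamma$ we set $u_e^\pm(x)=G_{K_e^\pm}(x,0)$, $x\in\C$, and we define
$\delta$ by \eqref{eq:delta}. By Lemma \ref{lem:G}, if $L_e^\pm$ are the lengths of
the longest chords of $K_e^\pm$ parallel to $e$, then
\begin{equation}\label{eq:chord}
\max_{e\subset\Gamma}|\log(L_e^+/L_e^-)|\le\delta<\infty .
\end{equation}

\subsection{The energy of a trace}
From now on $m=k-n_*$. For a weight $u$ and a polynomial $r\in\PP_m$ in one variable,
let
\[
\|r\|_{m,u}=\sup_{\C}|r|\ee^{-mu},\qquad
\cH_u(r)=\int_\C|r|^2\ee^{-2(m+2)u}\,dA .
\]

\begin{lemma}\label{lem:inverse}
Let $u=G_K(\cdot,0)$, and let $B\ne0$ be a fixed polynomial of degree at most $n_*$.
For all $r\in\PP_m$, real or complex,
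\[
\cH_u(r)\lesssim\|r\|_{m,u}^2\preceq\cH_u(r),\qquad
\|r\|_{m,u}\preceq\|Br\|_{k,u}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:G}, in each of the charts $x$ and $1/x$ of the Riemann sphere the
function $|r|\ee^{-mu}$ has the form $|\tilde r|\ee^{-m\tilde u}$, with $\tilde r$ a
polynomial and $\tilde u$ locally $1/2$-H\"older. It attains its maximum at a point
$x_0$ in the closed unit disc of one chart. On the disc with center $x_0$ and radius
$m^{-2}$ the oscillation of $m\tilde u$ is bounded, so that
$|\tilde r|\lesssim|\tilde r(x_0)|$ there. Cauchy's estimate for $\tilde r'$ then
shows that $|r|\ee^{-mu}\gtrsim\|r\|_{m,u}$ on a concentric disc of radius $cm^{-2}$.

The measure $\ee^{-4u}dA$ is comparable to the spherical area, which gives the first
two bounds. The function $|B|\ee^{-n_*u}$ is comparable to a product of $n_*$ chordal
distances, to the zeros of $B$ and to $\infty$. It is therefore
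$\gtrsim m^{-2n_*}$ at some point of the small disc, which gives the last bound.
\end{proof}

We shall use the following case of the main theorem of \cite{Ohs}. There is an
absolute constant $C$ such that, for every plurisubharmonic $\varphi$ on $\C^2$ and
every entire function $r(x)$ for which the right hand side below is finite, there is
an entire function $p(x,y)$ with $p(x,0)=r(x)$ and
\begin{equation}\label{eq:OT}
\int_{\C^2}\frac{|p|^2\ee^{-\varphi}}{(1+|y|^2)^2}\le
C\int_\C|r|^2\ee^{-\varphi(\cdot,0)} .
\end{equation}

\begin{lemma}\label{lem:ext}
Let $u=G_K(\cdot,0)$. Every real $r\in\PP_m$ is the restriction to $\{y=0\}$ of a real
$p\in\PP_{m+1}$ with $\|p\|_{L^\infty(K)}^2\preceq\cH_u(r)$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:OT} with $\varphi=2(m+2)G_K$. Then
$\int_{\C^2}|p|^2(1+|z|)^{-2m-8}<\infty$. The homogeneous components of $p$ are
orthogonal for this radial weight, and a nonzero component of degree $d$ is square
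integrable only if $2d+4<2m+8$. Thus $p\in\PP_{m+1}$. On a ball of radius $m^{-2}$
centered at a point of $K$ we have $\varphi\lesssim1$. The mean value inequality gives
$\|p\|^2_{L^\infty(K)}\lesssim m^8\cH_u(r)$. Finally, we replace the coefficients of
$p$ by their real parts.
\end{proof}

For $e\subset\Gamma$, let $b_e$ be the product of the functions $l_i$ of all the edges
of $K_e^+$ and $K_e^-$ other than $e$, and let $B_e(x)=b_e(x,0)$. Then
$\deg b_e\le n_*-2$, and $B_e$ vanishes at the endpoints of $e$. By strict convexity,
$B_e\ne0$. We introduce
\begin{align*}
W^0&=\{w\in W_h:\ w^\pm|_e=B_er_e^\pm\text{ with }r_e^\pm\in\PP_m,\
\forall e\subset\Gamma\}\subset\tW,\\
W^1&=\{w\in W^0:\ (\mathcal L_hw)|_K\in\PP_k\ \ \forall K\in\Th\}.
\end{align*}
The polynomials $r_e^\pm$ are free parameters for $W^0$. The codimension of $W^0$ in
$\tW$ is at most $2n_*$ times the number of interface edges. By \eqref{eq:codim}, the
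codimension of $W^1$ in $W^0$ is at most $\sum_K\nu_K$. Both bounds are independent of
$k$. Writing $\cH_e^\pm=\cH_{u_e^\pm}$, we set
\[
\cN(w)=\sum_{e\subset\Gamma}\big(\cH_e^+(r_e^+)+\cH_e^-(r_e^-)\big),\qquad w\in W^0 .
\]
The next proposition takes the place of the equivalence between $s$ and the $H^{1/2}$
seminorm on which \eqref{eq:BPP} rests.

\begin{proposition}\label{prop:energy}
We have $s(w)\preceq\cN(w)$ for $w\in W^0$, and $\cN(w)\preceq s(w)$ for $w\in W^1$.
\end{proposition}

\begin{proof}
Let $p_e^\pm$ be the extension of $r_e^\pm$ given by Lemma \ref{lem:ext} for
$K_e^\pm$. The polynomial $b_ep_e^\pm\in\PP_k$ equals $w^\pm$ on $e$ and vanishes on
the other edges of $K_e^\pm$. Extending these functions by zero and adding them in
each subdomain, we obtain a competitor in \eqref{eq:s} which is a polynomial on each
element. Assumption \ref{ass:space}(iii) and Markov's inequality
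$|q|_{1,K}\lesssim k^2\|q\|_{L^\infty(K)}$, $q\in\PP_k$, give the first bound.

Let now $w\in W^1$, $K=K_e^\pm$ and $q=(\mathcal L_hw)|_K\in\PP_k$. Then
$q(x,0)=B_er_e^\pm$ on $\C$, and $q$ vanishes at a vertex of $K$. By \eqref{eq:BW} and
the inverse inequality between $L^\infty(K)$ and $L^2(K)$,
\[
\|B_er_e^\pm\|_{k,u_e^\pm}\le\|q\|_{L^\infty(K)}\lesssim\|\nabla q\|_{L^\infty(K)}
\lesssim k^2|q|_{1,K}\lesssim k^2s(w)^{1/2}.
\]
Lemma \ref{lem:inverse} gives the second bound.
\end{proof}

\subsection{The eigenvalue problem on one edge}
Since $u_e^\pm(\bar x)=u_e^\pm(x)$, the Hermitian forms $\cH_e^\pm$ have real matrices
in the monomial basis. The eigenvalues of $\cH_e^+$ relative to $\cH_e^-$ are thus the
same for real and for complex polynomials. We write them as $\ee^{2m\alpha_{e,i}}$,
$0\le i\le m$.

Let $u$ be a weight such that $u(x)-\frac12\log(1+|x|^2)$ is continuous on the Riemann
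sphere. Then $\kappa_u(x,x')=u(x)+u(x')-\log|x-x'|$ extends to a symmetric lower
semicontinuous kernel on the sphere. Its minimal energy over probability measures is
\[
I(u)=\inf_\mu\iint\kappa_u\,d\mu\,d\mu ,
\]
which is finite. For such kernels the Fekete--Szeg\H o--Choquet theorem
\cite[Section 4.2]{BHS} states that
\begin{equation}\label{eq:Fekete}
\lim_{m\to\infty}\frac2{m^2}\inf_{x_0,\dots,x_m}\sum_{i<j}\kappa_u(x_i,x_j)=I(u).
\end{equation}
Part (ii) below is a one variable instance of results of Berman and Boucksom \cite{BB}
and of Chen and Maclean \cite{CM}. The truncation at level $t$ is taken from \cite{CM}.

\begin{lemma}\label{lem:pencil}
Fix $e\subset\Gamma$ and drop it from the notation.
\begin{enumerate}[(i)]
\item If $0<t<\sup(u^--u^+)$, there is $\vartheta>0$ such that, for large $m$, at
least $\vartheta m$ of the numbers $\alpha_i$ exceed $t$.
\item For every $t\ge0$,
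\[
\lim_{m\to\infty}\frac1m\sum_i(\alpha_i-t)_+=
\frac12\Big(I(u^-)-I\big(\min\{u^-,u^++t\}\big)\Big).
\]
\end{enumerate}
The same holds for the numbers $-\alpha_i$, with $u^+$ and $u^-$ exchanged.
\end{lemma}

\begin{proof}
(i) Take $t<t'<\sup(u^--u^+)$. By the definition of $G_{K^-}$ and the continuity of
$u^+$, there are $d\ge1$, $q\in\PP_d$ and a closed disc $\Delta$ such that
\[
|q|\le\ee^{du^-}\ \text{ on }\C,\qquad|q|\ge\ee^{d(u^++t')}\ \text{ on }\Delta .
\]
Let $j=\lfloor\vartheta m\rfloor$ and $N=\lfloor(m-j)/d\rfloor$. Consider
$r=q^Ng\in\PP_m$, where $g\in\PP_j$ and $\max_\Delta|g|=1$. The maximum principle
outside $\Delta$ gives $|g|\le A^j\ee^{ju^-}$ on $\C$, with $A$ independent of $j$ and
$m$. As $u^-\ge0$, it follows that $\|r\|_{m,u^-}\le A^j$. We now evaluate $r$ at a
point of $\Delta$ where $|g|=1$. Since $m-Nd\le j+d$, after enlarging $A$ we get
$\|r\|_{m,u^+}\ge\ee^{mt'}A^{-j-d}$. Choose $\vartheta\in(0,1)$ with
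$2\vartheta\log A<t'-t$. By Lemma \ref{lem:inverse}, for large $m$ we have
$\cH^+(r)>\ee^{2mt}\cH^-(r)$ for all nonzero $r$ in the space $q^N\PP_j$, which has
dimension $j+1$.

(ii) Let $u$ be a weight as above, and let $\cH$ be a Hermitian form on $\PP_m$ with
$\cH\preceq\|\cdot\|_{m,u}^2\preceq\cH$. We claim that, in the monomial basis,
\begin{equation}\label{eq:det}
\log\det\cH=-m^2I(u)+o(m^2).
\end{equation}
Choose $x_0,\dots,x_m\in\C$ such that
$\mathcal V=\prod_{i<j}|x_i-x_j|\prod_i\ee^{-mu(x_i)}$ is at least half its supremum.
The $i$-th Lagrange polynomial is a quotient of two Vandermonde determinants, so its
norm $\|\cdot\|_{m,u}$ is at most $2\ee^{-mu(x_i)}$. Hence $\cH(r)$ is equivalent, up
to a power of $k$, to $\sum_i|r(x_i)|^2\ee^{-2mu(x_i)}$. This form has determinant
$\mathcal V^2$, whence $\log\det\cH=2\log\mathcal V+O(m\log m)$. Now \eqref{eq:det}
follows from \eqref{eq:Fekete}.

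By Lemma \ref{lem:inverse}, \eqref{eq:det} applies to $\cH^-$ with $u=u^-$, and to
$\cH^-+\ee^{-2mt}\cH^+$ with $u=\min\{u^-,u^++t\}$. We conclude by observing that
\[
\log\frac{\det(\cH^-+\ee^{-2mt}\cH^+)}{\det\cH^-}
=\sum_i\log\big(1+\ee^{2m(\alpha_i-t)}\big)=2m\sum_i(\alpha_i-t)_++O(m).\qedhere
\]
\end{proof}

\subsection{The spectrum for the coefficient scaling}
Let $\mu_1\ge\mu_2\ge\dots$ be the numbers $\ee^{2m|\alpha_{e,i}|}$, for
$e\subset\Gamma$ and $0\le i\le m$, followed by zeros.

\begin{lemma}\label{lem:compare}
For the coefficient scaling there is $j_0$, independent of $k$ and of the local spaces
and forms, such that $\lambda_{j+j_0}\preceq\mu_j$ and $\mu_{j+j_0}\preceq\lambda_j$,
uniformly in $j\ge1$.
\end{lemma}

\begin{proof}
The operator $\PD$ maps $W^0$ into itself. On each edge it sends $(r^+,r^-)$ to
$(d_-(r^+-r^-),\,d_+(r^--r^+))$. We diagonalize $\cH_e^+$ and $\cH_e^-$
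simultaneously. The quotient $\cN(\PD w)/\cN(w)$ then splits into two dimensional
blocks
\[
\frac{(d_-^2h_++d_+^2h_-)(x_+-x_-)^2}{h_+x_+^2+h_-x_-^2},\qquad
\frac{h_+}{h_-}=\ee^{2m\alpha_{e,i}} .
\]
The eigenvalues of such a block are $0$ and
$(d_-^2h_++d_+^2h_-)(h_+^{-1}+h_-^{-1})\simeq\ee^{2m|\alpha_{e,i}|}$. So the $j$-th
eigenvalue of this quotient on $W^0$ is $\simeq\mu_j$.

The space $W^2=\{w\in W^1:\PD w\in W^1\}$ has codimension at most some fixed $j_0$ in
$\tW$, and hence in $W^0$. On $W^2$, by Proposition \ref{prop:energy}, the quotients
$s(\PD w)/s(w)$ and $\cN(\PD w)/\cN(w)$ agree up to a power of $k$. The $j$-th
eigenvalue of either quotient on $W^2$ lies between its $(j+j_0)$-th and its $j$-th
eigenvalue on the larger space. In view of \eqref{eq:minmax}, this proves the lemma.
\end{proof}

We can now state the main result. For $t\ge0$ let
\[
\Phi(t)=\frac12\sum_{e\subset\Gamma}\ \sum_\pm
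\Big(I(u_e^\pm)-I\big(\min\{u_e^\pm,u_e^\mp+t\}\big)\Big).
\]
Like $\delta$, this function depends only on the shapes of the elements along the
interface.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:mesh}, \ref{ass:space} and \ref{ass:dd} hold, and consider
the coefficient scaling.
\begin{enumerate}[(i)]
\item We have $\lambda_{j_0+1}\le k^C\ee^{2\delta k}$ for large $k$.
\item For $0<t<\delta$ there is $\vartheta>0$ such that $\lambda_j>\ee^{2tk}$ for all
$j\le\vartheta k$ and large $k$.
\item The function $\Phi$ is convex, and at every $t>0$ where it is differentiable
\[
\lim_{k\to\infty}\frac1k\,\#\{j:\ \lambda_j>\ee^{2tk}\}=-\Phi'(t).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The definition of $\cH_e^\pm$ gives $\mu_1\le\ee^{2(m+2)\delta}$, and (i) follows from
Lemma \ref{lem:compare}. Let $n_k(t)=\#\{(e,i):|\alpha_{e,i}|>t\}$. By the same lemma,
for each $t>0$ there is a sequence $\varepsilon_k\to0$ such that
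\begin{equation}\label{eq:count}
n_k(t+\varepsilon_k)-j_0\le\#\{j:\lambda_j>\ee^{2tk}\}\le n_k(t-\varepsilon_k)+j_0 .
\end{equation}
Lemma \ref{lem:pencil}(i), applied at a level between $t$ and $\delta$, gives (ii).

By Lemma \ref{lem:pencil}(ii), the convex functions
$\Phi_k(t)=\frac1m\sum_{e,i}(|\alpha_{e,i}|-t)_+$ converge pointwise to $\Phi$. Their
right derivatives are $-n_k(t)/m$. Comparing these with difference quotients, we see
that $n_k(t_k)/m\to-\Phi'(t)$ whenever $t_k\to t>0$ and $\Phi'(t)$ exists. Then (iii)
follows from \eqref{eq:count}.
\end{proof}

\begin{corollary}\label{cor:main}
Under the assumptions of Theorem \ref{thm:main}, $\lambda_j^{1/k}\to\ee^{2\delta}$ for
every fixed $j>j_0$, and
\[
\oB\ge\oF\ge\ee^{2\delta k-o(k)} .
\]
The bound $\oB\ge\ee^{2\delta k-o(k)}$ persists under any $o(k)$ additional primal
constraints.
\end{corollary}

\begin{proof}
The limit follows from (i), (ii) and $\lambda_M\ge1$. With $N$ additional constraints,
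\eqref{eq:minmax} shows that the largest eigenvalue is at least $\lambda_{N+1}$, and
the last statement follows from (ii). As $\oB=\lambda_1$ and
$\oF=\lambda_1/\lambda_M$, it remains to prove that $\lambda_M\lesssim1$.

Fix $e\subset\Gamma$, let $d=\nu_{K_e^+}+\nu_{K_e^-}$, and take $m\ge d$. For
$r\in\PP_d$, let $w_r$ be the element of $\hW^\perp$ whose jump is $B_er$ on $e$ and
zero elsewhere. By \eqref{eq:codim} there is $r$ with $\|r\|_{L^2(e)}=1$ such that the
restrictions $q^\pm$ of $\mathcal L_hw_r$ to $K_e^\pm$ are polynomials. The trace
theorem and the equivalence of norms on $\PP_d$ give
\[
s(w_r)\gtrsim|q^+|_{1,K_e^+}^2+|q^-|_{1,K_e^-}^2\gtrsim|B_er|_{H^{1/2}(e)}^2\gtrsim1 .
\]
On the other hand, $\PD w_r$ is the trace of the functions $\pm d_\mp b_e(x,y)r(x)$ on
$K_e^\pm$, extended by zero. So $s(\PD w_r)\lesssim1$, and \eqref{eq:minmax} gives
$\lambda_M\lesssim1$.
\end{proof}

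\begin{remark}
Assumption \ref{ass:space} does not restrict the size of the stabilization, and we
claim no upper bound on the first $j_0$ eigenvalues. Our results concern $k\to\infty$
on a fixed mesh. They are compatible with the estimate of \cite{BPP} for fixed $k$ and
$h\to0$.
\end{remark}

\section{Changing the scaling}\label{sec:scaling}

\subsection{Deluxe scaling}
For a trace $g$ on $E$ vanishing at the endpoints, let $S_E^\pm(g)$ be the value of $s$
at the element of $\tW$ which equals $g$ on the side $\pm$ of $E$ and is zero
elsewhere. Identifying these forms with operators, deluxe scaling \cite{DW} is the
choice $D_E=(S_E^++S_E^-)^{-1}S_E^+$.

\begin{proposition}\label{prop:deluxe}
For deluxe scaling, $\lambda_{j_0+1}\le k^C$ for large $k$.
\end{proposition}

\begin{proof}
Let $w\in W^1$. It vanishes at the cross points, and $v=(\ED w)|_E$ minimizes
$\sum_\pm S_E^\pm(w^\pm-v)$. Comparing with $v=0$ and using Proposition
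\ref{prop:energy} twice, we get
\[
s(\PD w)\lesssim\sum_E\sum_\pm S_E^\pm(w^\pm-\ED w)\le\sum_E\sum_\pm S_E^\pm(w^\pm)
\preceq\cN(w)\preceq s(w).
\]
Since $W^1$ has codimension at most $j_0$, the claim follows from \eqref{eq:minmax}.
\end{proof}

\subsection{A lower bound for all edgewise scalings}
We now show that the power of $k$ cannot be replaced by a power of $\log k$. On a
regular hexagon, the traces of a polynomial on two opposite edges are strongly
coupled, and it is expensive to keep one while discarding the other. In this
subsection all constants are absolute.

\begin{lemma}\label{lem:hex}
Let $K$ be a regular hexagon with opposite edges $e$ and $e'$. There is $c_0>0$ such
that, for $1\le d\le c_0k$, there is a space $X\subset\PP_k$ of dimension $d$ with the
following properties. Its elements vanish on $\partial K\setminus(e\cup e')$. If
$p\in X$ and $q\in\PP_k$ satisfy $q=p$ on $e$ and $q=0$ on $e'$, then
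\[
|q|_{1,K}\gtrsim\frac kd\,|p|_{1,K}.
\]
\end{lemma}

\begin{proof}
After an affine change of variables,
$K=\{|\xi|<1,\ |\eta|<1,\ |\xi-\eta|<1\}$, with $\xi-\eta=1$ on $e$ and $\xi-\eta=-1$
on $e'$. Let $n=k-2$, $N=\lfloor n/3\rfloor$ and $\beta=\pi d/(N+1)$. For $c_0$ small,
$\beta\le1/4$ and $k$ is as large as we wish.

\emph{Step 1: the space $X$.}
Define $\phi_j\in\PP_{j+1}$ by $\phi_j(\cos a)=\sin a\sin ja$, so that
$\phi_j(\pm1)=0$. Let $X$ consist of the polynomials
\[
p=\sum_{j=N+1}^{2N}y_j\,\phi_j(\xi)\phi_{n-j}(\eta),\qquad
y\in\operatorname{span}\Big\{\Big(\sin\frac{\pi\nu(j-N)}{N+1}\Big)_j:\
1\le\nu\le d\Big\}.
\]
Both $j$ and $n-j$ are at least $n/3$. We extend $y$ by zero and write $|y|$ for its
Euclidean norm. The sine vectors are the first $d$ Dirichlet eigenvectors of the second
difference, whence $\sum_j(y_{j+1}-y_j)^2\le\beta^2|y|^2$. For
$\hat y(\tau)=\sum_jy_j\ee^{-2\mathrm ij\tau}$, Parseval's identity gives
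\[
\int_0^{\pi/2}|\hat y|^2d\tau=\frac\pi2|y|^2,\qquad
\int_0^{\pi/2}4\sin^2\tau\,|\hat y|^2d\tau\le\frac\pi2\beta^2|y|^2 .
\]
With $\tau_0=\arcsin\beta$, it follows that
\begin{equation}\label{eq:conc}
\int_0^{\tau_0}|\hat y|^2d\tau\ge\frac{3\pi}8|y|^2 .
\end{equation}
For $\xi=\cos a$ and $\eta=\cos b$ we have $p=Y\sin a\sin b$, where
$Y=\sum_jy_j\sin ja\,\sin(n-j)b$. Thus
$\partial_\xi p=-\sin b\,(\partial_aY+Y\cot a)$, and similarly for $\partial_\eta p$.
Since $K\subset(-1,1)^2$, Hardy's inequality gives
\begin{equation}\label{eq:penergy}
|p|_{1,K}\lesssim|Y|_{1,(0,\pi)^2}\lesssim k|y| .
\end{equation}

\emph{Step 2: restriction of $q$ to ellipses.}
Put $a=\theta-\tau$ and $b=\theta+\tau$, with $0\le\theta<2\pi$ and $0<\tau<\tau_0$.
Then $\xi-\eta=2\sin\theta\sin\tau$, so that $(\xi,\eta)\in\overline K$. The map
$(\theta,\tau)\mapsto(\xi,\eta)$ is at most four-to-one. Its Jacobian is $2J$, where
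\[
J=\sin a\sin b=\sin^2\theta-\sin^2\tau .
\]
The function $Q=J^2q$ satisfies
$Q^2+(\partial_\theta Q)^2\lesssim|J|(q^2+|\nabla q|^2)$. As $q=0$ on $e'$, the
Poincar\'e inequality gives
\begin{equation}\label{eq:Q}
\int_0^{\tau_0}\|Q(\cdot,\tau)\|_{H^1(0,2\pi)}^2d\tau\lesssim|q|_{1,K}^2 .
\end{equation}

\emph{Step 3: complex points of the ellipses.}
Fix $\tau$ and let $\zeta=\ee^{\mathrm i\theta}$. We write
$Q=\sum_{|\nu|\le k+4}Q_\nu\zeta^\nu$ and set
\[
\psi(\zeta)=\zeta^{-k-4}Q=\sum_{\nu\ge0}Q_{k+4-\nu}\,\zeta^{-\nu},
\qquad\zeta\in\C\setminus\{0\}.
\]
Define $R>1$ by $R+R^{-1}=1/\sin\tau$. Then $R^{-1}\le2\beta\le1/2$. At
$\zeta=\pm\mathrm iR$ we have $\sin\theta=\pm(R+R^{-1})/2$, that is, $\xi-\eta=\pm1$.
The identities $q=p$ and $q=0$ extend from $e$ and $e'$ to these two complex lines.
Therefore $\psi(-\mathrm iR)=0$, while $\psi=\zeta^{-6}J^3\cdot\zeta^{-n}Y$ at
$\zeta=\mathrm iR$.

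The term $\nu=0$ cancels in $\psi(\mathrm iR)-\psi(-\mathrm iR)$. For $\nu\ge1$ we have
$(1+(k+4-\nu)^2)^{-1}\lesssim\nu^2/k^2$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:psi}
|\psi(\mathrm iR)|\le2\sum_{\nu\ge1}|Q_{k+4-\nu}|R^{-\nu}
\lesssim\frac\beta k\,\|Q(\cdot,\tau)\|_{H^1(0,2\pi)} .
\end{equation}
On the other hand, at $\zeta=\mathrm iR$ we have $J\ge R^2/4$, and
\[
\zeta^{-n}\sin ja\,\sin(n-j)b=-\tfrac14\,\ee^{\mathrm i(n-2j)\tau}
\big(1+O(2^{-2n/3})\big),\qquad N<j\le2N .
\]
Summing over $j$, we obtain
$|\hat y(\tau)|\lesssim|\psi(\mathrm iR)|+\sqrt k\,2^{-2n/3}|y|$. We square and
integrate over $(0,\tau_0)$. By \eqref{eq:conc}, \eqref{eq:psi} and \eqref{eq:Q},
\[
|y|^2\lesssim\frac{\beta^2}{k^2}|q|_{1,K}^2+k\,2^{-4n/3}|y|^2 .
\]
For large $k$ the last term is absorbed by the left hand side. Then
\eqref{eq:penergy} gives $|p|_{1,K}\lesssim\beta|q|_{1,K}$, and $\beta\simeq d/k$.
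\end{proof}

\begin{theorem}\label{thm:hex}
Let $\Th$ consist of congruent regular hexagons, each of which is a subdomain, and let
$\rho=1$. Suppose that two adjacent hexagons have no edge on $\partial\Omega$. There is
an absolute constant $c>0$ such that
\[
\oB\ge c\,\Big(\frac k{N_c+1}\Big)^2
\]
for all spaces and forms satisfying Assumption \ref{ass:space}, every edgewise scaling,
and any additional primal constraints consisting of at most $N_c$ linear conditions on
the jump across each edge. The same bound holds for the largest eigenvalue of FETI-DP,
if any multipliers remain.
\end{theorem}

\begin{proof}
Let $d=3N_c+19$. As $\oB\ge1$, we may assume that $d\le c_0k$. Let $K^+$ and $K^-$ be
the two hexagons, $e$ their common edge, and $\mathcal R$ the reflection across $e$.
Let $X$ be the space given by Lemma \ref{lem:hex} for $K^+$. For $p\in X$, let $w_p$ be
the trace of $p$ on $\partial K^+$, with zero components on all other subdomains. Let
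$w_p'$ be defined in the same way from $p\circ\mathcal R$ on $\partial K^-$. Both
vanish at all vertices. Their jumps are supported on three edges in all, and are
opposite on $e$. So $3N_c$ linear conditions on $p$ ensure that both satisfy the
additional constraints.

Let $g=p|_e$. On $\partial K^-$, the function $\ED w_p$ equals $D_eg$ on $e$ and
vanishes elsewhere. Let $q^-$ be its discrete lifting to $K^-$. On $\partial K^+$, the
function $\ED w_p'$ equals $g-D_eg$ on $e$ and vanishes elsewhere. Let $q^+$ be its
discrete lifting to $K^+$. Since $\nu_K=9$, another $18$ linear conditions on $p$
ensure that $q^\pm\in\PP_k$.

By the choice of $d$, some $p\ne0$ satisfies all these conditions. The polynomial
$q=q^++q^-\circ\mathcal R$ equals $p$ on $e$ and vanishes on the opposite edge of
$K^+$. Lemma \ref{lem:hex}, Assumption \ref{ass:space}(iii) and \eqref{eq:minmax} give
\[
\frac kd\,|p|_{1,K^+}\lesssim|q|_{1,K^+}\le s(\ED w_p')^{1/2}+s(\ED w_p)^{1/2}
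\le2\,\oB^{1/2}\,|p|_{1,K^+}.
\]
The statement on FETI-DP follows from Proposition \ref{prop:minmax}.
\end{proof}

\begin{remark}
On this mesh, a BDDC method with edgewise scaling and constraints needs
$N_c+1\gtrsim k/\log k$ in order to satisfy \eqref{eq:BPP}, even if the constraints
are chosen adaptively. Each edge has only $k-1$ interior unknowns. We do not know
whether the exponent $2$ in Theorem \ref{thm:hex} is attained.
\end{remark}

\section{Examples}\label{sec:examples}

We return to the coefficient scaling. If a regular hexagon faces a rectangle across
one interface edge, then $\delta\ge\log2$ by \eqref{eq:chord}, and both condition
numbers are at least $4^{k-o(k)}$. For trapezoids the whole limit spectrum can be
computed.

\subsection{A trapezoid facing a parallelogram}
We scale the edge to $e=[-1,1]$ and let
$g(x)=\operatorname{arccosh}\frac12(|x-1|+|x+1|)$. For a parallelogram or a trapezoid
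the set $\mathcal C_K$ is a segment. For a parallelogram, its endpoints correspond to
the two pairs of parallel sides. For a trapezoid, they correspond to the pair of bases
and to the triangle bounded by the legs and the long base.

By Lemma \ref{lem:G}, $G_K(\cdot,0)=g$ if $K$ is a parallelogram, or a trapezoid with
long base $e$. Suppose instead that $e$ is the short base, and let $\sigma<1$ be the
ratio of the two bases. On $\{y=0\}$, the barycentric coordinates of the triangle are
$1-\sigma$ and $\sigma(1\pm x)/2$. Hence
\[
G_K(\cdot,0)=\chi(g),\qquad\chi(v)=\operatorname{arccosh}(1-\sigma+\sigma\cosh v).
\]
The derivative $\chi'$ increases from $\sqrt\sigma$ to $1$, and $v-\chi(v)$ increases to
$\log(1/\sigma)$. The function
\[
\chi^*(a)=\sup_{v\ge0}\,(av-\chi(v)),\qquad0\le a\le1,
\]
is therefore continuous. It vanishes on $[0,\sqrt\sigma]$ and increases strictly to
$\log(1/\sigma)$ on $[\sqrt\sigma,1]$.

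Let $r=\sum_{i\le m}c_iT_i$ be a Chebyshev expansion. We have $|T_i|\le\ee^{ig}$, and
Cauchy's estimate on the ellipse $\{g=v\}$ gives
$|c_i|\ee^{iv}\le2\max_{g=v}|r|$. Up to a factor $2(m+1)$, the norms $\|r\|_{m,g}$ and
$\|r\|_{m,\chi(g)}$ are thus equal to $\max_i|c_i|$ and
$\max_i|c_i|\ee^{m\chi^*(i/m)}$. If $K_e^+$ is this trapezoid and $K_e^-$ is a
parallelogram, Lemma \ref{lem:inverse} shows that, in increasing order,
\begin{equation}\label{eq:trap}
\alpha_{e,i}=\chi^*(i/m)+O(k^{-1}\log k),\qquad0\le i\le m .
\end{equation}

\subsection{A Cartesian mesh with one displaced node}
Take a uniform mesh of squares of side $h$, split into square subdomains with
$H\ge4h$. In one subdomain, choose a node at distance $h$ from a macroedge and at
distance at least $2h$ from the other sides. Move it by $\varepsilon h$ parallel to
that macroedge, with $0<\varepsilon<1$. Two elements along the interface become
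trapezoids. One has its long base on $\Gamma$. The other has its short base there, with
$\sigma=1/(1+\varepsilon)$. So $u_e^+=u_e^-$ on all interface edges but one, and
$\delta=\log(1+\varepsilon)$. Corollary \ref{cor:main}, Lemma \ref{lem:compare} and
\eqref{eq:trap} give, for every stabilization,
\[
\oB\ge\oF\ge(1+\varepsilon)^{2k-o(k)},\qquad
\lim_{k\to\infty}\frac{\log\lambda_{\lfloor\vartheta k\rfloor}}{2k}
=\chi^*(1-\vartheta)\quad(0<\vartheta<1).
\]
The limit is positive exactly for $\vartheta<1-(1+\varepsilon)^{-1/2}$. An arbitrarily
small displacement of one node thus produces a number of exponentially large
eigenvalues proportional to $k$.

\end{document}
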